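# Total ill-posedness and a square-root barrier to backward stability in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies what can be computed from the rounded data of a solvable linear programming problem. We consider solvers that receive the coefficients with relative precision $u$ and must return a point, even if the rounded problem is unsolvable. Such a solver is backward stable if its output is an exact optimal solution of a problem at normwise relative distance $O(u)$ from the true one. We prove that a polynomial-time backward stable solver exists if and only if P = NP. Backward error $O(u^{1/2})$ is attainable in polynomial time, and no larger exponent is attainable unless P = NP.

The obstruction lies near the totally ill-posed problems, which are limits of both solvable and inconsistent problems. The distance from a normalized linear program to this set, or to the set of solvable problems, can be estimated in polynomial time up to a square root, and this exponent is optimal unless P = NP. In linear semi-infinite programming, deciding total ill-posedness is itself NP-hard, already when the coefficients range over finitely many points and half-lines.

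**Key words.** Linear programming, linear semi-infinite programming, total ill-posedness, distance to solvability, backward stability, NP-hardness.

**Mathematics Subject Classification (2020):** 90C05, 90C31, 90C34, 65G50, 68Q17

## 1 Introduction

Our object of study is the problem, in $\mathbb{R}^n$,

$$\pi:\quad \operatorname{Inf}\ \langle c,x\rangle\quad \text{s.t.}\quad \langle a_t,x\rangle\le b_t,\ t\in T. \tag{1}$$

It is a *linear programming* (LP) problem if the non-empty index set $T$ is finite, and a *linear semi-infinite programming* (LSIP) problem otherwise. We write $g_t:=(a_t,b_t)$. For fixed $n$ and $T$ these problems form the *parameter space* $\Pi$. Its subsets $\Pi_c$, $\Pi_i$ and $\Pi_s$ consist of the *consistent*, the *inconsistent* and the *solvable* problems, respectively.

Every coefficient may be perturbed, and perturbations are measured by the extended distance

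$$\delta(\pi',\pi):=\max\Big\{\|c'-c\|,\ \sup_{t\in T}\|g'_t-g_t\|\Big\}, \tag{2}$$

where $\|\cdot\|$ is the $\ell_1$-norm. This choice only simplifies the constants, since the Euclidean norm changes $\delta$ by a factor of at most $\sqrt{n+1}$. By $\|\pi\|$ we mean the distance from $\pi$ to the problem with zero coefficients.

Since the work of Renegar [15], the distance to ill-posedness has been the standard measure of conditioning in linear optimization. A formula for $\delta(\pi,\operatorname{bd}\Pi_c)$ is given in [4], and one for $\delta(\pi,\operatorname{bd}\Pi_s)$ at a solvable $\pi$ is given in [6]. For finite $T$ and our norm, both can be evaluated by linear programming (see [8] for conic systems). For a general unsolvable problem, [6] provides only bounds.

The problems in

$$\Pi_{\rm tot}:=(\operatorname{bd}\Pi_c)\cap(\operatorname{bd}\Pi_s)$$

are called *totally ill-posed*. Building on [5], Hantoute and López [10] characterized them in terms of the coefficients. For finite $T$ their criterion can be tested by linear programming. In general it asks for suitable points $x^\varepsilon$ and involves only the constraints that are nearly active there. We show that the search for such points hides an NP-hard problem, and that this difficulty reappears in ordinary LP as soon as the data have finite precision.

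Suppose that a solvable LP problem $\pi\neq 0$ is known only after rounding to relative precision $u$. The usual aim of numerical analysis [11] is to compute a point $x$ whose *backward error*

$$\operatorname{be}(x,\pi):=\frac{\inf\{\delta(\pi',\pi): x \text{ is an optimal solution of } \pi'\}}{\|\pi\|} \tag{3}$$

is $O(u)$. Ogryczak [12] showed that simplex-type algorithms do not achieve this in general. Our main result, Proposition 4, concerns all algorithms: *this aim can be met in polynomial time if and only if* P = NP. If P ≠ NP, the best exponent of $u$ is exactly $1/2$, even when constants exponential in the dimension are allowed.

The obligation to return a point is essential here. A method that may instead report the rounded problem as inconsistent or unbounded can simply solve that problem exactly. Our hard instances are well-posed but ill-conditioned, and they have solutions of size about $u^{-1/2}$.

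Renegar [16] asked for polynomial-time algorithms that use at most a constant multiple of the number of digits that the data must have in any case. Vera [18] constructed such algorithms for deciding the existence of solutions. For certifying unsolvability, we show that the least possible multiple is two, unless P = NP. The barriers in [2] concern the forward error. The complexity results in [3], [13] and [14] concern perturbations with a prescribed parametric or interval structure, whereas ours are unstructured.

To our knowledge the lower bounds below are new. Encoding a combinatorial problem in the vertices of a cube is a familiar device (see [7], [13]). The matching upper bounds are elementary quantitative forms of arguments in [10].

The paper is organized as follows. Section 2 fixes the notation and collects known facts. Section 3 contains the central construction, Proposition 2, together with its consequences for the distance to total ill-posedness and for LSIP. Section 4 gives the square-root estimates, and Section 5 combines both ingredients to prove the main result.

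## 2 Preliminaries

We write $\operatorname{co}X$, $\operatorname{cone}X$, $\operatorname{cl}X$ and $\operatorname{bd}X$ for the convex hull, the convex conical hull, the closure and the boundary of $X$, and $X_\infty$ for the recession cone of a closed convex set. Distances between coefficient vectors, denoted by $\operatorname{dist}$, refer to $\|\cdot\|$. Points are measured with the maximum norm, so that

$$|\langle g'_t-g_t,z\rangle|\le\delta(\pi',\pi)\,\|z\|_\infty,\quad z\in\mathbb{R}^{n+1}. \tag{4}$$

As in [10], we associate with $\pi$ the sets

$$\begin{array}{ll}A:=\operatorname{co}\{a_t,\ t\in T\}, & C:=\operatorname{co}\{g_t,\ t\in T\},\\ H:=C+\mathbb{R}_+(0_n,1),\qquad & Z^-:=\operatorname{co}\{-a_t,\ t\in T;\ -c\}.\end{array}$$

Primes indicate the corresponding objects for $\pi'$. Multiplying all the coefficients by a positive number preserves optimal solutions, as well as the sets $\Pi_c$, $\Pi_i$, $\Pi_s$ and $\Pi_{\rm tot}$.

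Algorithms work on rational data in the Turing model. For finite $T$ we put $L:=n+|T|$. Given a graph $G=(V,E)$ and $s\in\{-1,1\}^V$, let $\operatorname{cut}(s)$ be the number of edges $ij$ with $s_i\ne s_j$. For $\xi\in\mathbb{R}^V$, the vector $\operatorname{sgn}\xi$ has entry $1$ where $\xi_i\ge0$ and $-1$ elsewhere.

The next proposition lists the facts on which we rely.

**Proposition 1** *The following statements hold:*

(i) [17] *If $T$ is finite, then $\pi\in\Pi_i$ if and only if $(0_n,-\kappa)\in C$ for some $\kappa>0$.*

(ii) [17] *If $T$ is finite, then $\pi\in\Pi_s$ if and only if $\pi\in\Pi_c$ and $-c\in\operatorname{cone}\{a_t,\ t\in T\}$.*

(iii) [17] *Rational LP problems can be solved exactly in polynomial time.*

(iv) [9] *Given a graph with $m$ edges and $k\in\{1,\dots,m\}$, it is NP-complete to decide whether $\operatorname{cut}(s)\ge k$ for some $s$.*

(v) [10, Propositions 1 and 2(v)] *$\pi\in\operatorname{bd}\Pi_c$ if and only if $(0_n,-1)\notin(\operatorname{cl}C)_\infty$ and $0_{n+1}\in\operatorname{bd}H$.*

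(vi) $\Pi_{\rm tot}=(\operatorname{cl}\Pi_s)\cap(\operatorname{cl}\Pi_i)$.

**Proof.** (vi) This follows from $\Pi_s\subset\Pi_c$ and $\Pi_i=\Pi\setminus\Pi_c\subset\Pi\setminus\Pi_s$. ■

## 3 Hardness of the total ill-posedness

Fix a graph $G=(V,E)$ with $m\ge1$ edges, an integer $k\in\{1,\dots,m\}$, and $\varepsilon\in\,]0,1/4]$. Let $\Theta$ be either $\{1\}$ or $[1,+\infty[$. In the variables $x=(\xi,p,w)\in\mathbb{R}^V\times\mathbb{R}^E\times\mathbb{R}$, let $\pi(G,k,\varepsilon,\Theta)$ be the problem of minimizing $-w$ subject to

$$\pm\tau\xi_i-\varepsilon w\le\tau,\qquad i\in V,\ \tau\in\Theta, \tag{5a}$$

$$\pm\varepsilon(\xi_i-\xi_j)-p_e+w\le0,\qquad e=ij\in E, \tag{5b}$$

$$\sum_{e\in E}p_e-mw\le-\varepsilon(2k-1), \tag{5c}$$

$$-w\le0. \tag{5d}$$

For $\Theta=\{1\}$ this is an LP problem with $L=3(|V|+m+1)$ and norm at most $3m$.

Giving weight $1/(2m+2)$ to each constraint (5b) and weight $1/(m+1)$ to (5c), we find

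$$\Big(0_n,\ -\frac{\varepsilon(2k-1)}{m+1}\Big)\in C, \tag{6}$$

so the problem is inconsistent. It becomes consistent if the coefficient of $w$ in (5b) is replaced by $1-\theta$, for any $\theta>0$: take $\xi=0$, $p_e=(1-\theta)w$ and $w$ large. Hence it always belongs to $\Pi_i\cap\operatorname{bd}\Pi_c$. Whether it is close to a solvable problem depends on the cuts of $G$.

**Proposition 2** *Let $\pi=\pi(G,k,\varepsilon,\Theta)$. The following statements hold:*

(i) *If $\delta(\pi',\pi)\le\varepsilon/(16m)$ and $(\xi,p,w)$ is an optimal solution of $\pi'$, then $\operatorname{cut}(\operatorname{sgn}\xi)\ge k$.*

(ii) *Let $\Theta=\{1\}$, and assume that $\operatorname{cut}(s)\ge k$ for some $s$. Then there exist a totally ill-posed problem $\pi^1$, and a solvable problem $\pi^2$ with a Slater point and a bounded feasible set, which differ from $\pi$ only in the coefficients of $w$ in (5b), each by at most $6\varepsilon^2$.*

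(iii) *Let $\Theta=[1,+\infty[$, and assume that $\operatorname{cut}(s)\ge k$ for some $s$. Then $\pi$ is totally ill-posed.*

**Proof.** (i) Set $r:=\varepsilon/(16m)$, $x:=(\xi,p,w)$ and $N:=\|(x,-1)\|_\infty$. Note that $r\le mr\le1/64$. By (4), $x$ violates each constraint of $\pi$ by at most $rN$.

We first show that

$$N\ge8\quad\text{and}\quad w\ge N/2. \tag{7}$$

From (5b) and (5c) we get

$$p_e-w\ge-rN,\qquad \sum_{e\in E}(p_e-w)\le rN-\varepsilon .$$

Therefore $\varepsilon\le(m+1)rN\le\varepsilon N/8$, which gives $N\ge8$. The same inequalities give $|p_e-w|\le mrN\le N/64$. By (5a) with $\tau=1$,

$$|\xi_i|\le1+\varepsilon w+rN\le \frac N8+\frac N4+\frac N{64}<N.$$

So $N$ equals $|w|$ or some $|p_e|$, and $|w|\ge63N/64$. Since (5d) yields $w\ge-N/64$, (7) follows.

Next, let $s\in\{-1,1\}^V$ be any vector with $\operatorname{cut}(s)\le k-1$. Put $\mu:=1/(3m)$, and define $v:=(\xi^v,p^v,0)\in\mathbb{R}^n$ by

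$$\xi^v:=-(1+\mu)s,\qquad p^v_{ij}:=\varepsilon\big((1+\mu)|s_i-s_j|+\mu\big).$$

Then $\|(v,1)\|_\infty\le2$. Let $T(s)$ index the constraints (5b), (5c), and those constraints (5a) in which $\xi_i$ carries the sign $s_i$. For the last group, $\langle g_t,(v,1)\rangle=-\tau\mu$. For (5b) this product is at most $-\varepsilon\mu$. For (5c) it is at most

$$\varepsilon\big((1+\mu)(2k-2)+m\mu-(2k-1)\big)\le\varepsilon\big(\mu(3m-2)-1\big)=-2\varepsilon\mu .$$

Since $2r\le\varepsilon\mu$, (4) gives

$$\langle g'_t,(v,1)\rangle\le0\quad\text{for all }t\in T(s). \tag{8}$$

Moreover, by (7),

$$\langle c',x+v\rangle\le-w+r(N+2)<0. \tag{9}$$

Suppose now, for a contradiction, that $\operatorname{cut}(\operatorname{sgn}\xi)\le k-1$. Take $s:=\operatorname{sgn}\xi$, and set

$$\tilde x:=\tfrac12(3x+v),\qquad \tilde z:=2(\tilde x,-1)=3(x,-1)+(v,1).$$

By (8) and the feasibility of $x$, we have $\langle g'_t,\tilde z\rangle\le0$ for $t\in T(s)$. For a constraint (5a) with the sign $-s_i$,

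$$\langle g_t,\tilde z\rangle=\tau(-3|\xi_i|+\mu-1)-3\varepsilon w\le-3\varepsilon w,$$

and for (5d), $\langle g_t,\tilde z\rangle=-3w\le-3\varepsilon w$. As $r\|\tilde z\|_\infty\le4rN\le\varepsilon N/4<3\varepsilon w$, these constraints of $\pi'$ also hold at $\tilde x$.

Thus $\tilde x$ is feasible for $\pi'$. By (9), $\langle c',\tilde x-x\rangle=\frac12\langle c',x+v\rangle<0$, contradicting the optimality of $x$.

(ii) and (iii). If $\Theta=\{1\}$, put $W:=1/\varepsilon$ and $\ell:=2$. If $\Theta=[1,+\infty[$, let $W>0$ be arbitrary and put $\ell:=1$. Write $\omega:=w/W$. In both cases (5a) and (5d) are together equivalent to

$$\omega\ge0,\qquad |\xi_i|\le1+(\ell-1)\omega,\quad i\in V. \tag{10}$$

For $0<\gamma<2k$, let $\pi_\gamma$ be obtained from $\pi$ by replacing (5b) with

$$\pm\varepsilon\big(\xi_i-\xi_j-\ell\omega(s_i-s_j)\big)-p_e+w-\frac{\varepsilon\gamma}{m}\,\omega\le0,\qquad e=ij\in E.$$

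Only the coefficients of $w$ have changed, each by at most $(2\ell+2)\varepsilon/W\le6\varepsilon/W$. Eliminating $p$, we see that $(\xi,w)$ extends to a feasible point of $\pi_\gamma$ if and only if it satisfies (10) and

$$\sum_{ij\in E}\big|\xi_i-\xi_j-\ell\omega(s_i-s_j)\big|\le\gamma\omega-(2k-1). \tag{11}$$

If $s_i\ne s_j$, then (10) shows that the corresponding term is at least

$$2\ell\omega-2\big(1+(\ell-1)\omega\big)=2(\omega-1).$$

There are at least $k$ such edges, so the left side of (11) is at least $\max\{0,2k(\omega-1)\}$. Every feasible point of $\pi_\gamma$ therefore satisfies

$$\frac{2k-1}{\gamma}\le\omega\le\frac1{2k-\gamma}. \tag{12}$$

For $\gamma<2k-1$ this is impossible, and $\pi_\gamma$ is inconsistent. For $\gamma\ge2k-1$, the choice $\omega=1$, $\xi=\ell s$ satisfies (10) and (11). The feasible set is then non-empty and compact, because (12) bounds $w$, (10) bounds $\xi$, and the remaining constraints bound $p$. So $\pi_\gamma$ is solvable.

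By Proposition 1(vi), $\pi_{2k-1}\in\Pi_{\rm tot}$. Since $\Pi_{\rm tot}$ is closed, letting $W\to+\infty$ proves (iii).

For (ii), take $\pi^1:=\pi_{2k-1}$ and $\pi^2:=\pi_{2k-1/2}$. In $\pi^2$, the choice $\omega=1$, $\xi=(2-\frac1{8m})s$ makes (10) and (11) strict, and hence extends to a Slater point. ■

The gap between $\varepsilon^2$ and $\varepsilon$ in Proposition 2 limits any efficiently computable formula for the distance to solvability.

**Corollary 1** *Let $X$ be one of the sets $\Pi_s$, $\operatorname{bd}\Pi_s$, $\Pi_{\rm tot}$. Let $\alpha>1/2$, and let $Q$ be a polynomial. Unless* P = NP, *no polynomial-time algorithm computes, for every rational LP problem $\pi$ with $\|\pi\|\le1$, a number $\tilde\rho\ge0$ such that*

$$\tilde\rho\le\delta(\pi,X)\le2^{Q(L)}\tilde\rho^{\,\alpha}.$$

*In particular, unless* P = NP, *$\delta(\pi,X)$ cannot be approximated in polynomial time within the factor $2^{Q(L)}$.*

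**Proof.** Given $(G,k)$, divide the coefficients of $\pi(G,k,\varepsilon,\{1\})$ by $3m$, and call the result $\pi$. We have $\Pi_{\rm tot}\subset\operatorname{cl}X\subset\operatorname{cl}\Pi_s$. Hence Proposition 2 gives $\delta(\pi,X)\le2\varepsilon^2$ if some cut has at least $k$ edges, and $\delta(\pi,X)\ge\varepsilon/(48m^2)$ otherwise.

Since $2\alpha>1$, we can choose a power of two $\varepsilon\le1/4$, with $\log(1/\varepsilon)$ polynomial in $L$, such that

$$2^{Q(L)}(2\varepsilon^2)^\alpha<\varepsilon/(48m^2).$$

Then $\tilde\rho\le2\varepsilon^2$ if and only if the cut exists, and Proposition 1(iv) applies. ■

In the semi-infinite case, even the qualitative question is hard.

**Corollary 2** *Consider the LSIP problems in which $c$ is rational and $\{g_t,\ t\in T\}$ is given as a finite union of rational points and half-lines. For this class, $\pi\in\operatorname{bd}\Pi_c$ can be decided in polynomial time, whereas deciding $\pi\in\Pi_{\rm tot}$ is NP-hard, even for $\pi\in\Pi_i\cap\operatorname{bd}\Pi_c$.*

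**Proof.** The sets $\operatorname{cl}C$ and $\operatorname{cl}H$ are polyhedra with known generators, and $\operatorname{bd}H=\operatorname{bd}\operatorname{cl}H$. So the conditions in Proposition 1(v) can be tested by linear programming. By Proposition 2(i) and (iii), $\pi(G,k,1/4,[1,+\infty[)$ is totally ill-posed if and only if some cut has at least $k$ edges. ■

**Remark 1** All the problems used in the last proof satisfy $0_{n+1}\in\operatorname{bd}H$. They also satisfy $0_{n+1}\in\operatorname{cl}C$, because of (6) and because (5a) gives $(0_n,1)\in(\operatorname{cl}C)_\infty$. These are conditions (a) and (b) of [10, Proposition 5]. That pair of conditions must therefore be read together with the consistency of $\pi$, as it is in the proof given there.

## 4 Estimates for the distance to total ill-posedness

In this section $T$ is finite, and we show that the exponent $1/2$ is attained for $\Pi_s$ and $\Pi_{\rm tot}$. We need one lemma. It quantifies the removal of inactive constraints in [10, Lemmas 1 and 2] and the perturbation (9) of that paper. A similar truncation is used in Bishop–Phelps–Bollobás theory [1].

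**Lemma 1** *Let $g_t$ ($t\in T$), $q$ and $z$ be vectors of $\mathbb{R}^l$ with $\|g_t\|\le1$, $\|z\|_\infty=1$ and $\langle q,z\rangle\le0$. Assume that, for some $\eta\in\,]0,1[$,*

$$\langle g_t,z\rangle<\eta^2\ \text{ for all }t\in T,\qquad \operatorname{dist}(q,\operatorname{co}\{g_t,\ t\in T\})\le\eta^2.$$

*Then there are vectors $g'_t$ with $\|g'_t-g_t\|\le7\eta$, $q\in\operatorname{co}\{g'_t,\ t\in T\}$, and $\langle g'_t,z\rangle\le0$ for all $t$. The last inequalities are strict if $\langle q,z\rangle<0$. For rational data, the $g'_t$ can be computed in polynomial time.*

**Proof.** Let $e$ be a signed coordinate vector with $\langle e,z\rangle=1$. Put $h_t:=g_t-\eta^2e$, so that $\langle h_t,z\rangle<0$. By linear programming we find convex weights $\lambda_t$ such that $v:=\sum_t\lambda_th_t-q$ has norm at most $2\eta^2$. Set

$$S:=\{t\in T:\langle h_t,z\rangle<-2\eta\},\qquad\theta:=\sum_{t\in S}\lambda_t.$$

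If $\theta\ge\eta$, define $g'_t:=h_t-v/\theta$ for $t\in S$, and $g'_t:=h_t$ otherwise. Then $\sum_t\lambda_tg'_t=q$, and the other conclusions follow from $\|v/\theta\|\le2\eta$.

If $\theta<\eta$, let $\bar h:=(1-\theta)^{-1}\sum_{t\notin S}\lambda_th_t$. The convex hull of the $h_t$ has diameter at most 2, so

$$\|\bar h-q\|\le\Big\|\sum_{t\in S}\lambda_t(\bar h-h_t)\Big\|+\|v\|\le2\eta+2\eta^2\le4\eta.$$

Define $g'_t:=h_t$ for $t\in S$, and

$$g'_t:=q+(h_t-\bar h)-\langle h_t-\bar h,z\rangle e\quad\text{for }t\notin S.$$

The latter vectors have weighted mean $q$ and satisfy $\langle g'_t,z\rangle=\langle q,z\rangle$. For $t\notin S$ we have $|\langle h_t-\bar h,z\rangle|\le2\eta$, and therefore $\|g'_t-g_t\|\le4\eta+2\eta+\eta^2\le7\eta$. ■

The alternatives in [10, Corollary 3] suggest the following residuals:

$$\begin{aligned}
\rho_1&:=\min_{\|z\|_\infty=1,\ z_{n+1}\le0}\ \max\{0;\ \langle g_t,z\rangle,\ t\in T\}, &\qquad \rho_2&:=\operatorname{dist}\big(C,\mathbb{R}_+(0_n,1)\big),\\
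\rho_3&:=\min_{\|d\|_\infty=1}\ \max\{0;\ -\langle c,d\rangle;\ \langle a_t,d\rangle,\ t\in T\}, & \rho_4&:=\operatorname{dist}(0_n,Z^-).
\end{aligned}$$

We combine them into

$$\rho(\pi):=\min\big\{\max\{\rho_1,\rho_2\},\ \max\{\rho_3,\rho_4\}\big\},\qquad \rho^*(\pi):=\max\{\rho(\pi),\ \operatorname{dist}(0_{n+1},H)\}.$$

All these functions are positively homogeneous and 1-Lipschitz with respect to $\delta$. Treating each facet of the cube separately, we can compute them, together with minimizers, by solving $O(n)$ LP problems.

**Proposition 3** *Let $T$ be finite and $\|\pi\|\le1$. The following statements hold:*

(i) *$\rho(\pi)\le\delta(\pi,\Pi_s)\le21\sqrt{\rho(\pi)}$. Moreover, if $\pi$ and $\eta>0$ are rational and $\rho(\pi)\le\eta^2$, a rational $\pi'\in\Pi_s$ with $\delta(\pi',\pi)\le21\eta$ can be computed in polynomial time.*

(ii) $\rho^*(\pi)\le\delta(\pi,\Pi_{\rm tot})\le14\sqrt{\rho^*(\pi)}$.

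**Proof.** (i) For the lower bound it suffices to see that $\rho$ vanishes on $\Pi_s$. A solvable problem has $\rho_1=\rho_4=0$, by Proposition 1(ii). If $0_n\in A$, then $C$ contains a point $(0_n,\kappa)$. Consistency forces $\kappa\ge0$, so $\rho_2=0$. If $0_n\notin A$, separation gives $d\ne0_n$ with $\langle a_t,d\rangle\le0$ for all $t$. Solvability forces $\langle c,d\rangle\ge0$, so $\rho_3=0$.

Now let $\eta>0$ and $\rho(\pi)\le\eta^2$. If $\eta\ge1/3$, the zero problem serves as $\pi'$. Assume that $\eta<1/3$.

*Case 1:* $\rho_1,\rho_2\le\eta^2$. Take $z$ attaining $\rho_1$, and replace its last coordinate by $-\eta^2$ if that coordinate is zero. Then $z=\tau(x,-1)$ with $0<\tau\le1$, $\|z\|_\infty=1$, and $\langle g_t,z\rangle\le2\eta^2$ for all $t$. Take $\kappa\ge0$ with $\operatorname{dist}((0_n,\kappa),C)\le\eta^2$, and put

$$q:=(0_n,\kappa)-\eta^2\tau\,(c,\langle c,x\rangle).$$

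We have $\operatorname{dist}(q,C)\le3\eta^2$ and $\langle q,z\rangle=-\kappa\tau\le0$. Lemma 1, applied with $2\eta$, gives constraints within distance $14\eta$ for which $x$ is feasible and $-\eta^2\tau c\in A'$. With $c':=c$, the resulting problem is solvable by Proposition 1(ii).

*Case 2:* $\rho_3,\rho_4\le\eta^2$. Take $d$ attaining $\rho_3$, a signed coordinate vector $e$ with $\langle e,d\rangle=1$, and convex weights $\lambda_0$, $\lambda_t$ ($t\in T$) with

$$\Big\|\lambda_0c+\sum_{t\in T}\lambda_ta_t\Big\|\le\eta^2.$$

We keep the $b_t$, and construct $c'$ and $a'_t$ such that $\langle a'_t,d\rangle<0$ for all $t$ and $-c'\in\operatorname{cone}\{a'_t,\ t\in T\}$. A large multiple of $d$ is then feasible, so $\pi'$ is solvable.

If $\lambda_0\ge1/2$, take $a'_t:=a_t-2\eta^2e$ and $c':=-\lambda_0^{-1}\sum_t\lambda_ta'_t$. Then $\|c'-c\|\le4\eta^2$.

If $\lambda_0<1/2$, take

$$c':=c+2\eta^2e,\qquad q:=-\Big(\frac{\lambda_0}{1-\lambda_0}+\eta^2\Big)c'.$$

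Then $\langle q,d\rangle<0$, and

$$\operatorname{dist}(q,A)\le\frac{\|\lambda_0c'+\sum_t\lambda_ta_t\|}{1-\lambda_0}+\eta^2\|c'\|\le6\eta^2.$$

Lemma 1, applied in $\mathbb{R}^n$ with $3\eta$, gives the required $a'_t$ within distance $21\eta$. All these steps take polynomial time for rational data.

(ii) By (i) and homogeneity, $\operatorname{cl}\Pi_s$ is the zero set of $\rho$. By Proposition 1(i), $\operatorname{dist}(0_{n+1},H)$ vanishes on $\operatorname{cl}\Pi_i$. Conversely, if $0_{n+1}\in H$, lowering all the $b_t$ by any positive amount destroys consistency. So $\Pi_{\rm tot}$ is the zero set of $\rho^*$, and the lower bound follows.

Let $\rho^*(\pi)\le\eta^2$ with $\eta>0$. Since the zero problem is totally ill-posed, we may assume that $\eta<1/3$. Choose $\kappa'\ge0$ with $\operatorname{dist}((0_n,-\kappa'),C)\le\eta^2$.

In Case 1, convexity gives $\operatorname{dist}(0_{n+1},C)\le\eta^2$. We apply Lemma 1 with $2\eta$, $q=0_{n+1}$ and a vector $z$ attaining $\rho_1$. In Case 2 we apply it with $2\eta$, $q=(0_n,-\kappa')$ and $z=(d,0)$, and we replace $c$ by $c+\eta^2e$.

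The new problem is within distance $14\eta$ and has $0_{n+1}\in H'$. It satisfies $\rho_1=\rho_2=0$ in Case 1, and $\rho_3=\rho_4=0$ in Case 2. Hence it is totally ill-posed. ■

**Remark 2** In the setting of [16] and [18], one is given $\pi$, here with $\|\pi\|\le1$, and an error bound $u$. Suppose that we want to certify that every problem within distance $u$ of $\pi$ is unsolvable. This statement is true as soon as $u<\Delta:=\delta(\pi,\Pi_s)$. The polynomial-time test $\rho(\pi)>u$ certifies it as soon as $u<\Delta^2/441$.

A correct polynomial-time test that succeeds whenever $u<2^{-Q(L)}\Delta^{\beta}$, with $Q$ a polynomial and $0<\beta<2$, would imply P = NP. To see this, apply it with $u=2\varepsilon^2$ and $\varepsilon$ small enough to the problems in the proof of Corollary 1. Thus, unless P = NP, efficient certification needs twice the number of digits that suffice in principle.

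## 5 Backward stability in polynomial time

For $u=2^{-j}$, $j\ge1$, let $\operatorname{fl}_u(\pi)$ be obtained by rounding each coefficient of the LP problem $\pi$ to a nearest binary floating-point number with $j$ significant bits, with no restriction on the exponent. Then

$$\delta(\operatorname{fl}_u(\pi),\pi)\le u\min\{\|\pi\|,\|\operatorname{fl}_u(\pi)\|\}. \tag{13}$$

A *solver* is an algorithm that receives $u$ and $\operatorname{fl}_u(\pi)$, written as rational numbers, where $\pi\ne0$ is any solvable LP problem, and returns a point $\hat x\in\mathbb{Q}^n$. Its internal arithmetic is unrestricted and may be exact. The solver has *order* $\alpha$ if there is a polynomial $Q$ such that

$$\operatorname{be}(\hat x,\pi)\le2^{Q(L)}u^\alpha$$

for all such $\pi$ and $u$. It is *backward stable* if it has order 1. This definition tolerates exponential constants, such as the growth factor of Gaussian elimination.

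We can now state the main result.

**Proposition 4** *There is a polynomial-time solver with $\operatorname{be}(\hat x,\pi)\le62\sqrt u$, and there is an exponential-time solver with $\operatorname{be}(\hat x,\pi)\le50u$. Moreover, the following statements are equivalent:*

(i) P = NP,

(ii) *there is a polynomial-time backward stable solver,*

(iii) *there is a polynomial-time solver of some order $\alpha>1/2$.*

*The implication* (iii)⇒(i) *remains true if the solver is only required to work when $\pi$ has a Slater point and a bounded feasible set.*

**Proof.** Let $\bar\pi:=\operatorname{fl}_u(\pi)$. To construct the two solvers, we divide both $\pi$ and $\bar\pi$ by $\|\bar\pi\|$, which does not change the backward error. By (13) we then have

$$\|\bar\pi\|=1,\qquad\delta(\bar\pi,\pi)\le u,\qquad \tfrac12\le\|\pi\|\le1+u.$$

For the first solver, choose a power of two $\eta$ with $u\le\eta^2\le2u$. Since $\rho(\bar\pi)\le u$, Proposition 3(i) produces a solvable $\pi'$ with

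$$\delta(\pi',\pi)\le21\sqrt{2u}+u\le31\sqrt u.$$

We return an exact optimal solution of $\pi'$.

For the second solver, call a problem $\pi''$ a *certificate* if its coefficients are integer multiples of $u^2/(n+1)$ and

$$\|\pi''\|\le1,\qquad\delta(\pi'',\bar\pi)\le3u,\qquad\rho(\pi'')\le u^2.$$

A certificate exists. Indeed, $\pi/(1+u)$ is solvable, has norm at most 1, and lies within $2u$ of $\bar\pi$. Truncating its coefficients towards zero, to multiples of $u^2/(n+1)$, moves it by at most $u^2$ and gives a certificate.

From any certificate, Proposition 3(i) with $\eta=u$ produces a solvable $\pi'$ with $\delta(\pi',\pi)\le21u+3u+u=25u$. An optimal solution of $\pi'$ has backward error at most $50u$. Certificates have polynomial length and can be recognized in polynomial time, so exhaustive search finds one in exponential time.

[(i)⇒(ii)] If P = NP, a certificate can be found in polynomial time.

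[(ii)⇒(iii)] This is immediate.

[(iii)⇒(i)] Let the solver have order $\alpha>1/2$, with polynomial $Q$. Given $(G,k)$, let $L=3(|V|+m+1)$. Since $2\alpha>1$, we can choose a power of two $\varepsilon\le1/8$, with $\log(1/\varepsilon)$ polynomial in $L$, such that $u:=16\varepsilon^2$ satisfies

$$2mu\le1\quad\text{and}\quad 6\varepsilon^2+4m\,2^{Q(L)}u^\alpha\le\frac{\varepsilon}{16m}. \tag{14}$$

Let $\bar\pi:=\pi(G,k,\varepsilon,\{1\})$. Its coefficients are $0$, $\pm1$, $\pm\varepsilon$, $-m$ and $-\varepsilon(2k-1)$, so they are floating-point numbers for the precision $u$. We run the solver on $(u,\bar\pi)$, stopping it when its polynomial time bound expires. We accept if and only if it returns a point $\hat x=(\xi,p,w)$ with $\operatorname{cut}(\operatorname{sgn}\xi)\ge k$. An acceptance is always correct.

Assume that some cut has at least $k$ edges, and let $\pi^2$ be as in Proposition 2(ii). It differs from $\bar\pi$ only in coefficients that equal 1 in $\bar\pi$, and by at most $6\varepsilon^2<u/2$. The floating-point neighbours of 1 are $1-u$ and $1+2u$. Hence $\operatorname{fl}_u(\pi^2)=\bar\pi$, and the solver returns $\hat x$ with

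$$\operatorname{be}(\hat x,\pi^2)\le2^{Q(L)}u^\alpha.$$

As $\|\pi^2\|\le3m$, the point $\hat x$ is optimal for some $\pi'$ with $\delta(\pi',\pi^2)\le4m\,2^{Q(L)}u^\alpha$. By (14), $\delta(\pi',\bar\pi)\le\varepsilon/(16m)$. Proposition 2(i) now gives $\operatorname{cut}(\operatorname{sgn}\xi)\ge k$, so we accept.

This decides the problem in Proposition 1(iv) in polynomial time. The guarantee of the solver was used only for $\pi^2$, which has a Slater point and a bounded feasible set. ■

**Remark 3** The barrier persists under three natural changes in the requirements.

(a) *More time.* If the constant $2^{Q(L)}$ is replaced by a polynomial in $L$, then (14) can be met with $1/u$ polynomial in $L$. In that case even a running time polynomial in the input length and in $1/u$ implies P = NP.

(b) *An additional forward error.* Let $x$ be optimal for $\pi'$, and let $\hat x\neq0_n$ satisfy $\|\hat x-x\|_\infty\le\theta\|\hat x\|_\infty$ with $\theta<1$. Choose $i$ with $|\hat x_i|=\|\hat x\|_\infty$. The invertible change of variables $y\mapsto y+(y_i/\hat x_i)(x-\hat x)$ makes $\hat x$ optimal for a problem within $\theta\|\pi'\|$ of $\pi'$. So mixed forward–backward stability is no easier.

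(c) *The standard form.* Proposition 4, without its last sentence, also holds for solvers of

$$\operatorname{Inf}\Big\{\sum_tb_ty_t:\ \sum_ty_ta_t=-c,\ y\ge0\Big\},$$

with the same data and distance. By duality, this problem is solvable exactly when $\pi$ is, so the two solvers above carry over.

For the lower bound, let $y$ be optimal for data $\pi'$ within $\varepsilon/(16m)$ of $\pi(G,k,\varepsilon,\{1\})$, and let $x$ be optimal for $\pi'$. By (4) and (7), the constraint (5d) and at least one constraint of each pair (5a) are inactive at $x$. From $y$ alone we can therefore choose $s$ such that $y$ is supported on $T(s)$. If $\operatorname{cut}(s)<k$, then (8), (9) and strong duality give the contradiction

$$0\ge\sum_ty_t\langle g'_t,(v,1)\rangle=-\langle c',x+v\rangle>0.$$

**Remark 4** The barrier needs both an objective function and large solutions. Let $\|\bar\pi\|=1$ and $\delta(\bar\pi,\pi)\le u$, and let $c$, $a_t$, $g_t$ denote the coefficients of $\bar\pi$.

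If we only want a feasible point of a system near a consistent $\pi$, then $\rho_1(\bar\pi)\le u$. As in Case 1 above, we find $z=\tau(x,-1)$ with $\tau>0$, $\|z\|_\infty=1$ and $\langle g_t,z\rangle\le2u$. So $x$ is feasible for a system within $2u$ of that of $\bar\pi$.

Suppose instead that $\pi$ is solvable and has a feasible point with $\|(x,-1)\|_\infty\le R$. We can compute convex weights with $\lambda_0>0$ such that $h:=\lambda_0c+\sum_t\lambda_ta_t$ has norm at most $u$. Subtract $h$ from $c$ and from every $a_t$, and then raise all the $b_t$ by the least non-negative amount that gives consistency. This amount is at most $2Ru$, so we obtain a solvable problem within $3Ru$ of $\bar\pi$ in polynomial time. The problems $\pi^2$ used above admit $R=4u^{-1/2}$, which is therefore the smallest order of magnitude at which the full loss can occur.

We close with a small instance of the construction.

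**Example 1** Let $G$ be a triangle. Then $\pi(G,k,\varepsilon,\{1\})$ has 7 variables and 14 constraints, and the problems for $k=2$ and $k=3$ differ only in the right-hand side of (5c).

Both have $\rho\le2\varepsilon^2$. Indeed, $\rho_1=0$ because they are limits of consistent problems, and $\rho_2\le2\varepsilon^2$ follows by combining (6) with the average of a pair (5a). For $k=3$ the distance to $\Pi_s$ is at least $\varepsilon/48$, so the square root in Proposition 3(i) cannot be improved.

Take $\varepsilon=2^{-29}$. For $k=2$, the problem is the double-precision rounding of a solvable problem at distance less than $2.1\cdot10^{-17}$. For $k=3$, there is no solvable problem within $3.8\cdot10^{-11}$.
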